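\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ka}{\kappa_{\mathrm{avg}}}
\newcommand{\kp}{\kappa_{\mathrm{peak}}}
\newcommand{\kat}{\tilde{\kappa}_{\mathrm{avg}}}
\newcommand{\kpt}{\tilde{\kappa}_{\mathrm{peak}}}
\newcommand{\Pm}{\Phi_{\max}}
\newcommand{\qm}{q_{\max}}
\newcommand{\Cg}{C_{\mathrm{3g}}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\em #1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Economic Gain from WiFi Offloading:\\ One Short Proof for Flat and Volume Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delayed WiFi offloading reduces the share of mobile traffic that a cellular network has to carry. Lee, Yi, Chong, and Jin proved that, in a monopoly market with power-law traffic demand, both the provider and its subscribers gain when the peak share falls in a saturated network or the average share falls in an unsaturated one. They treat flat and volume pricing separately, and each proof rests on an analysis of the whole revenue curve. In this paper, we prove both theorems, with strict gains, by one comparison: the old equilibrium price remains feasible, it is no longer optimal, and no higher price does better. We keep their market model, with price-independent offloading shares and a positive linear network cost that, in flat pricing, is low enough to permit a profit. The comparison uses neither unimodality nor the power law, and it applies to any demand with a continuous positive density on a bounded interval $(0,\Pm)$. For the power law, we also give a short proof that the equilibrium price is unique.
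\end{abstract}

\section{Introduction}

A mobile user who can postpone a transfer may reach a WiFi access point before the transfer is due. Such {\em delayed WiFi offloading} relieves the cellular (3G) network, but it is not evident who profits. The provider may have less traffic to bill, and a monopolist might keep any saving for itself.

Lee, Yi, Chong, and Jin~\cite{lee} studied this question in a two-stage game between a provider and price-taking users. They measure offloading by two indicators, the average 3G share $\ka$ and the peak 3G share $\kp$ of the daily traffic. Their main results are Theorem~4.1 for flat pricing and Theorem~4.2 for volume pricing. Both say that the provider's revenue and every subscriber's net-utility increase as $\kp$ decreases, if capacity binds at equilibrium, and as $\ka$ decreases, if it does not.

For each pricing scheme, the proof in~\cite{lee} integrates against the power-law density, establishes unimodality of the revenue through second derivatives, and describes the feasible prices. It then differentiates the implicitly defined equilibrium price and determines the sign of the result from further estimates.

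In this paper, we compare two markets directly and never solve for the equilibrium of either. Under the assumptions of Section~\ref{sec:assumptions}, which include those of~\cite{lee} as a special case, our findings are as follows.

\smallskip
\begin{compactenum}[(a)]
\item With price measured as users experience it, offloading has the same two effects in both schemes. It lowers a unit cost and it relaxes a capacity constraint.
\item These two facts and one first-order condition yield both theorems of~\cite{lee}, including strictness (Theorem~\ref{thm:gain}). The power law can be replaced by any continuous positive density on $(0,\Pm)$.
\item If both indicators decrease, the gains are strict whichever regime the network is in before and after the change.
\end{compactenum}

\section{Related Work}

The offloading potential of delay was measured by Lee et al.~\cite{conext} for human mobility and by Balasubramanian et al.~\cite{mobisys} for vehicles. Park et al.~\cite{park} later studied markets, with one or two providers, in which delayed offloading is sold as a service. The closest work is~\cite{lee}, which contains the only earlier proof of the two theorems that we know of. Besides the model, we take two ideas from it. One is the payment per unit traffic $p\ka$. The other is that revenue can be compared by reusing an old price, which~\cite{lee} does in the unsaturated case. There, the gain of the users still depends on the analysis of the revenue curve.

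Our tools are classical in economics. That a lower marginal cost cannot raise a monopoly price is a textbook revealed-preference argument; see Tirole~\cite[Ch.~1]{tirole}, and Milgrom and Shannon~\cite{ms} for the general theory. Edlin and Shannon~\cite{es} showed how first-order conditions make such conclusions strict. Monotone elasticity is a standard route to a unique optimal price (see, e.g.,~\cite{lm}), and~\cite{lee} uses a related monotone ratio in volume pricing. Our contribution is to show that these elementary ideas replace the calculations of~\cite{lee} in both schemes and both regimes. No result from the cited works is used in our proofs.

\section{Model}

We recall the single-cell model analyzed in~\cite[Sec.~IV]{lee}.

\subsection{Network and Traffic Model}

A cell has $\hat N$ users and 3G capacity $\Cg>0$ per time slot. A user's daily demand $\Phi$ has distribution function $F$. It is spread over the slots $t\in T$ by common weights $w(t)\ge0$ that sum to one, and the user sends a 3G+WiFi volume $x(t)\in[0,w(t)\Phi]$ in slot $t$.

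If the cell generates an expected daily volume $V$, then its 3G volume is $\ka V$ over the day and $\kp V$ in the busiest slot. More offloading means smaller indicators $\ka,\kp>0$.

\subsection{Market Model}

\subsubsection{Users and Provider}
The provider announces a price $p>0$. Each user then maximizes the net-utility
\[
 \sum_{t\in T} w(t)^{1-\theta}x(t)^\theta-\text{payment},\qquad 0<\theta<1,
\]
and subscribes if the maximum is positive. A non-subscriber sends nothing and has net-utility zero.

The provider's {\em revenue} $R$ is its expected income minus a cost of $\eta$ per unit of 3G traffic. A price is {\em feasible} if $R>0$ and $\kp V\le\Cg$. An {\em equilibrium price} maximizes $R$ among the feasible prices. The user surplus $S$ is the expected total net-utility, and the social welfare is $W=S+R$.

\subsubsection{Pricing}
In {\em flat} pricing, a subscriber pays $p$. In {\em volume} pricing, a subscriber pays $p$ per unit of 3G traffic. As in~\cite[Sec.~IV-C]{lee}, all users then have the same 3G share, so the payment is $p\ka\sum_t x(t)$.

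\section{Analysis of WiFi Offloading Market}

\subsection{Assumptions and Definitions}
\label{sec:assumptions}

\begin{compactenum}[\bf {A}1.]
\item {\em Demand.} $\Phi$ takes values in a bounded interval $(0,\Pm)$, on which it has a continuous positive density $f$.
\item {\em Indicators.} $\ka$ and $\kp$ do not depend on the price.
\item {\em Cost.} $\eta>0$. In flat pricing, also $\eta<(\ka\Pm^{1-\theta})^{-1}$.
\end{compactenum}
\smallskip

The demand in~\cite{lee} is the special case of {\bf A1} given by the {\em power law}
\begin{equation}\label{eq:power}
 F(x)=(x/\Pm)^k,\qquad k=1-\sigma\in(0,1).
\end{equation}
The proofs in~\cite{lee} also use {\bf A2}, since they hold the indicators fixed when varying the price. In {\bf A3}, positivity is the increasing network cost of~\cite{lee}, and the upper bound is the hypothesis of its Theorem~4.1.

\smallskip
\begin{definition}[Opt-saturated and Opt-unsaturated]
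A price is {\em saturated} if $\kp V=\Cg$ at that price. A market is {\em opt-saturated} if all of its equilibrium prices are saturated, and {\em opt-unsaturated} if none is.
\end{definition}
\smallskip

For a unique equilibrium price, this is the definition in~\cite{lee}.

We work with the {\em effective price} $q$, defined as $p$ in flat pricing and as $p\ka$ in volume pricing. Let $U_\Phi(q)$ be the optimal net-utility of a user with demand $\Phi$, let $V(q)$ be the cell's daily volume, and let $I(q)$ be the provider's income. Primes denote derivatives in $q$.

\subsection{Flat pricing}

A subscriber sends the whole demand and obtains utility $\Phi^\theta$. Hence $U_\Phi(q)=\max\{\Phi^\theta-q,0\}$, and the subscribers are the users with $\Phi>s:=q^{1/\theta}$. Nobody subscribes if $q\ge\qm:=\Pm^\theta$. For $q<\qm$,
\begin{equation}\label{eq:flat}
 V(q)=\hat N\!\int_s^{\Pm}\!\!xf(x)\,dx,\quad I(q)=\hat Nq\,(1-F(s)).
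\end{equation}

\subsection{Volume pricing}

Put $x(t)=w(t)z$. Slot $t$ then contributes $w(t)(z^\theta-qz)$ to the net-utility, so
\begin{equation}\label{eq:user}
 U_\Phi(q)=\max_{0\le z\le\Phi}\,(z^\theta-qz)>0.
\end{equation}
By concavity, the maximizer is $z=\min\{\Phi,s\}$, where now $s:=(\theta/q)^{1/(1-\theta)}$. All users subscribe, so we set $\qm:=\infty$. Taking the expectation of $\min\{\Phi,s\}$ gives
\begin{equation}\label{eq:volume}
 V(q)=\hat N\int_0^s(1-F(x))\,dx,\qquad I(q)=qV(q).
\end{equation}

\subsection{Economic gain in both schemes}

In either scheme, $U_\Phi$, $V$, and $I$ do not involve the indicators. The function $V$ is nonincreasing. On $(0,\qm)$, both $V$ and $I$ are positive and continuously differentiable. With $c:=\eta\ka$, the provider maximizes\footnote{The factor $\ka$ is missing from the cost term in~\cite[Eq.~(8)]{lee}, but it is present in the model and in the proofs there.}
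\begin{equation}\label{eq:provider}
 R(q)=I(q)-cV(q)\quad\text{subject to}\quad \kp V(q)\le\Cg
\end{equation}
and $R(q)>0$. In particular, all feasible prices lie in $(0,\qm)$.

Proposition~\ref{prop:eq} collects the basic facts about this problem, and Theorem~\ref{thm:gain} is the main result.

\smallskip
\begin{proposition}[Equilibrium Price]\label{prop:eq}
Assume {\bf A1}--{\bf A3}, with flat or volume pricing.
\begin{enumerate}[(i)]
\item An equilibrium price exists.
\item Every equilibrium price $q$ satisfies $R(r)\le R(q)$ for all $r\ge q$, as well as $R'(q)\le0$ and $V'(q)<0$. If $q$ is not saturated, then $R'(q)=0$.
\item Under the power law~\eqref{eq:power}, $R'<0$ on $(q,\qm)$ for every equilibrium price $q$. Hence the equilibrium price is unique.
\end{enumerate}
\end{proposition}

\smallskip
\begin{theorem}[Economic Gain from Offloading]\label{thm:gain}
Assume {\bf A1}--{\bf A3}, with flat or volume pricing. Let the indicators change from $(\ka,\kp)$ to positive values $\kat\le\ka$ and $\kpt\le\kp$, with all else fixed. Let $q$ and $\tilde q$ be any equilibrium effective prices of the old and the new market, and let $R$ and $\tilde R$ be the respective revenue functions. Suppose that one of the following holds:
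\begin{enumerate}[(i)]
\item $\kpt<\kp$ and the new market is opt-saturated;
\item $\kat<\ka$ and the old market is opt-unsaturated;
\item $\kpt<\kp$, and either $R'(q)<0$ or $\kat<\ka$.
\end{enumerate}
Then $\tilde q<q$ and $\tilde R(\tilde q)>R(q)$. Every user who subscribes in either market has a strictly higher net-utility in the new one, and no user loses. The user surplus and the social welfare strictly increase.
\end{theorem}
\smallskip

The proofs are in the Appendix. Cases (i) and (ii) contain parts (i) and (ii) of Theorems~4.1 and~4.2 of~\cite{lee}, where one indicator decreases within the corresponding regime. Case (iii) lets the market leave the saturated regime. Its condition $R'(q)<0$ is the criterion by which~\cite{lee} recognizes an opt-saturated market.

The mechanism is the same in all cases. A cost saving is worth more when more traffic is carried, so it favors low prices. Extra capacity can only make low prices available. Thus the provider has no new reason to raise the price, and it remains only to check that the old price has ceased to be optimal.

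The theorem does not rely on Proposition~\ref{prop:eq}(iii). We include that part because the definition of the regimes in~\cite{lee} presupposes a unique equilibrium price.

\smallskip
\begin{remark}[The remaining cases]
Under the power law, Theorem~\ref{thm:gain} covers every decrease of the indicators that changes the effective price. Indeed, uniqueness and inequality~\eqref{eq:compare} of the Appendix always give $\tilde q\le q$, and two situations remain. If only $\kp$ decreases and $R'(q)=0$, then $\tilde q<q$ would contradict Proposition~\ref{prop:eq}(iii) for the new market. If only $\ka$ decreases and $q$ is saturated, then $\tilde q<q$ would violate the capacity constraint, because $V'(q)<0$. In both situations $\tilde q=q$, so the users gain nothing.
\end{remark}

\section{Concluding Remark}

Under {\bf A1}--{\bf A3}, the gain from offloading follows from the form of problem~\eqref{eq:provider}, whatever the shape of the revenue curve. The power law enters only in the uniqueness of the equilibrium price.

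Our argument compares two markets at a time. It neither needs nor reproves the formulas for the equilibrium price and its derivatives found in~\cite{lee}. Like the theorems of~\cite{lee}, it treats a single provider and assigns no disutility to delay. Two-tier and congestion pricing, which~\cite{lee} evaluates numerically, have several price parameters and are not covered here.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:eq}}

\step{Step 1: Proof of (i).}
Prices close to $\qm$ are feasible. Indeed, $V(q)\to0$ as $q\uparrow\qm$. The revenue there is positive because $R=(q-c)V$ in volume pricing, while in flat pricing a subscriber pays $q$ and costs at most $c\Pm<\qm$, by {\bf A3}.

Also, $R\le I$, and $I\to0$ at both ends of $(0,\qm)$. This is clear from~\eqref{eq:flat} in flat pricing. In volume pricing it follows from $I\le\hat N\min\{q\Pm,\theta s^\theta\}$. So the feasible prices that earn at least as much as a given feasible price form a compact set, and $R$ attains its maximum there.

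\step{Step 2: Proof of (ii).}
Every $r\ge q$ meets the capacity constraint, since $V$ is nonincreasing. Thus $r$ is feasible or $R(r)\le0$, and in either case $R(r)\le R(q)$. This gives $R'(q)\le0$. If $q$ is not saturated, all nearby prices are feasible, so $R'(q)=0$.

In flat pricing, $V'(q)=-\hat Nsf(s)\,s'(q)<0$. In volume pricing, $0\ge R'(q)=V(q)+(q-c)V'(q)$ with $V(q)>0$ and $q>c$, which forces $V'(q)<0$.

\step{Step 3: Proof of (iii).}
In flat pricing, $s$ increases with the price. From~\eqref{eq:flat} and $sf(s)=kF(s)$,
\[
 \frac{dR}{ds}=\hat Ns^\theta f(s)\left[\frac{\theta}{k}\left(\frac{\Pm^k}{s^k}-1\right)+cs^{1-\theta}-1\right].
\]
The bracket is a convex function of $\log s$. It is nonpositive at $s=q^{1/\theta}$ by (ii), and negative at $s=\Pm$ by {\bf A3}. Hence it is negative in between.

In volume pricing, $V'(q)<0$ and~\eqref{eq:volume} show that $s<\Pm$ at $q$, and hence at every price $r\ge q$. For such $r$, with $s=s(r)$, we have
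\[
 R(r)=\hat N(r-c)\,s\left(1-\frac{F(s)}{1+k}\right)>0,
\]
and logarithmic differentiation gives
\[
 \frac{rR'(r)}{R(r)}=\frac{r}{r-c}+\frac{1}{1-\theta}\left(\frac{kF(s)}{1+k-F(s)}-1\right).
\]
Both terms strictly decrease in $r$, and their sum is nonpositive at $r=q$ by (ii). Hence $R'(r)<0$ for $r>q$.

In both schemes, therefore, no price above an equilibrium price is an equilibrium price. This proves uniqueness. \done

\subsection{Proof of Theorem~\ref{thm:gain}}

The new market also satisfies {\bf A1}--{\bf A3}. By~\eqref{eq:provider},
\[
 \tilde R=R+\delta V,\qquad \delta:=\eta(\ka-\kat)\ge0.
\]

\step{Step 1: The old price is feasible but not optimal.}
We have $\tilde R(q)\ge R(q)>0$, and each of (i)--(iii) gives $\kpt V(q)<\Cg$. So $q$ is feasible and not saturated in the new market. In case (i), this already shows that $q$ is not an equilibrium price there. In cases (ii) and (iii), Proposition~\ref{prop:eq}(ii) gives
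\[
 \tilde R'(q)=R'(q)+\delta V'(q)<0,
\]
whereas the derivative vanishes at an unsaturated equilibrium price. In all cases, then,
\[
 \tilde R(\tilde q)>\tilde R(q)\ge R(q).
\]

\step{Step 2: No higher price does better.}
For $r\ge q$, Proposition~\ref{prop:eq}(ii) and the monotonicity of $V$ give
\begin{equation}\label{eq:compare}
 \tilde R(r)=R(r)+\delta V(r)\le R(q)+\delta V(q)=\tilde R(q).
\end{equation}
Since $\tilde R(\tilde q)>\tilde R(q)$, it follows that $\tilde q<q$.

\step{Step 3: The users gain.}
An old subscriber can send the same positive traffic as before and pay strictly less. A user who subscribes only in the new market moves from zero to a positive net-utility. All other users stay at zero. The old subscribers have positive mass, since $R(q)>0$. Hence $S$ strictly increases, and so does $W=S+R$. \done

\end{document}
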